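# On the loss of global robustness caused by pairwise differences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized S-estimators (GS-estimators) are computed from pairwise differences, and they are known to be more biased than ordinary S-estimators near the breakdown point. We ask how much of this loss is due to the differences themselves. We work in the Gaussian dispersion model, measure bias by the ratio of the explosion and implosion maxbias curves, allow estimators to be tuned to the fraction $\epsilon$ of contamination, and let $\epsilon\to1/2$. Relative to the best dispersion functional, the best GS-estimators with monotone score lose the factor $\sqrt2+1/2=1.914\ldots$. If all bounded scores are allowed, and the worst solution of the estimating equation is counted, the best factor is exactly

$$\frac{1+2\sqrt2}{4}\left(3-e^{1/(1+2\sqrt2)}\right)=1.628\ldots$$

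Every functional of the law of the differences loses at least the factor $3/2$. To prove this we construct contaminated normal distributions with very different scales whose differences have exactly the same law. In Gaussian regression, the new scores asymptotically reduce the maxbias to at most $0.851$ times the minimax value for monotone GS-estimators.

*Key words:* Explosion rate, GS-estimators, Homometric distributions, Maxbias curve, Minimax bias, Scale.

## 1 Introduction

Let $X$ and $Y$ be independent with distribution $F$. The dispersion GS-functional with even score function $\chi$ and constant $b$ is

$$S(F)=\inf\{s>0:\ E\chi[(X-Y)/s]<b\}.\tag{1}$$

Croux, Rousseeuw and Hössjer (1994) proposed to fit a linear regression by minimizing this scale of the residuals. Differences make a location estimate unnecessary and improve Gaussian efficiency, but they increase the maxbias. At the Gaussian model, the quotient of the maxbias curves of the least quartile difference and least median of squares estimators tends to $1.91$ as $\epsilon\to1/2$. A limit of this kind is called a *relative explosion rate* (Berrendero *et al.*, 1998). Berrendero (2002) computed such rates for many monotone scores and found a similar loss for most of them.

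These comparisons concern particular estimators. They do not tell us whether the loss comes from taking differences or from the way the differences are used. Taking differences does destroy information, because the law of $X-Y$ retains only the modulus of the characteristic function of $F$. Distributions that share this law are called *homometric* (see Rosenblatt and Seymour, 1982).

**Example.** The uniform distributions on $\{0,1,4,10,12,17\}$ and $\{0,1,8,11,13,17\}$ are homometric (Bloom, 1977). Every GS-functional gives them the same value, although their shortest halves have lengths $4$ and $5$.

The example suggests that a contamination might exploit this ambiguity to disguise the scale of a normal sample. We show that it can, and that this forces an explosion rate of at least $3/2$. We also show that part of the known loss is avoidable, and we find exactly how much can be recovered by changing the score function.

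The closest earlier result is that of Berrendero and Romo (1998), who extended the minimax theory of Martin, Yohai and Zamar (1989) and Yohai and Zamar (1993). They proved that a quantile of the absolute differences of residuals gives the smallest maxbias in a class that contains the usual generalized S-, R- and $\tau$-estimators. Our scores are not monotone, and they improve on all these quantiles for large $\epsilon$. The standard lower bounds on maxbias (Huber, 1964; He and Simpson, 1993) use a distribution common to two contamination neighborhoods. They apply to all estimators alike, so they cannot detect a loss caused by differences. Our bounds compare neighborhoods that are disjoint.

Section 2 treats the dispersion model and Section 3 gives the consequence for regression. Section 4 contains conclusions, and the Appendix contains the proofs.

## 2 Minimax explosion rates of dispersion estimators

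Let $\Phi_\tau$ be the $N(0,\tau^2)$ distribution and $\varphi_\tau$ its density. The subscript is omitted when $\tau=1$. For $0<\epsilon<1/2$, put

$$V_\epsilon(\Phi_\tau)=\{(1-\epsilon)\Phi_\tau+\epsilon H:\ H\text{ a distribution}\}.$$

A *dispersion functional* is a location invariant and scale equivariant map $S$ from distributions to $[0,\infty]$. Its explosion and implosion maxbias curves $B_S^+(\epsilon)$ and $B_S^-(\epsilon)$ are the supremum and infimum of $S$ over $V_\epsilon(\Phi)$. We study

$$R_S(\epsilon)=B_S^+(\epsilon)/B_S^-(\epsilon),\tag{2}$$

which is taken to be infinite if $S$ breaks down in either direction. This ratio does not depend on the consistency factor of $S$. The smallest maximum of $|\log cS(F)|$ over constants $c>0$ is $\frac12\log R_S(\epsilon)$. The ratio also governs the regression maxbias (Section 3).

Write $D_F$ for the law of $X-Y$. We compare four classes.

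- $\mathcal A$ consists of all dispersion functionals.
- $\mathcal D$ consists of those that depend on $F$ only through $D_F$.
- $\mathcal G$ consists of the GS-functionals with an even, bounded, measurable score.
- $\mathcal M$ consists of the GS-functionals with the usual monotone scores. These are even, nondecreasing on $[0,\infty)$, continuous and zero at $0$, equal to $1$ for large arguments, and have finitely many discontinuities.

For a non-monotone score the estimating equation may have several solutions. In $\mathcal G$ we count the worst one. That is, $B^-$ is computed from (1), and $B^+$ is computed from

$$\overline S(F)=\sup\{s>0:\ E\chi[(X-Y)/s]\ge b\}.$$

Always $S\le\overline S$, with equality for monotone scores.

For a class $\mathcal C$, let $R_{\mathcal C}(\epsilon)$ be the infimum of (2) over $\mathcal C$. As is usual in minimax bias theory, the best member may depend on $\epsilon$. We have $R_{\mathcal A}\le R_{\mathcal D}\le R_{\mathcal G}\le R_{\mathcal M}$. The limit of $R_{\mathcal C}/R_{\mathcal A}$ as $\epsilon\to1/2$ will be called the *minimax explosion rate* of $\mathcal C$. We use the notation

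$$d=\frac{1-2\epsilon}{1-\epsilon},\qquad c_0=\int\varphi^2=\frac{\varphi(0)}{\sqrt2},\qquad M=1+2\sqrt2,\qquad \lambda=e^{1/M},\qquad r_*=\frac{M(3-\lambda)}4.\tag{3}$$

The two extreme classes can be handled by known methods. We record the result as a benchmark.

**Proposition 1.** *As $\epsilon\to1/2$,*

$$R_{\mathcal A}(\epsilon)\sim\frac{4c_0\sqrt{\log(1/d)}}{d},\qquad R_{\mathcal M}(\epsilon)\sim\left(\sqrt2+\frac12\right)R_{\mathcal A}(\epsilon).\tag{4}$$

Thus the factor $1.91$ persists when both competitors are optimally tuned. To reduce it, define

$$k_0(t)=\begin{cases}1,&|t|\le1,\\ (\lambda/|t|-1)/2,&1<|t|\le\lambda,\\ 0,&|t|>\lambda.\end{cases}\tag{5}$$

Let $q$ be the even Schwartz function with Fourier transform $\hat q(\omega)=1/(1+e^{\omega^2/2})$. Throughout, $\hat f(\omega)=\int e^{i\omega x}f(x)\,dx$.

**Theorem 1.** *Fix $r>r_*$. Put $\sigma=rR_{\mathcal A}(\epsilon)$, $T=2\sqrt{\log\sigma}$, and*

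$$\chi(x)=1-k_0\!\left(\frac xT\right)+\frac{\lambda T}{\sigma}\,q\!\left(\frac x\sigma\right),\qquad 1-b=(1-\epsilon)^2\left[1-\frac{\lambda\varphi(0)T}{\sigma}-\left(1-\frac{r_*}r\right)d\right].\tag{6}$$

*If $\epsilon$ is close enough to $1/2$, then $1/\sigma\le S(F)\le\overline S(F)\le1$ for every $F\in V_\epsilon(\Phi)$.*

The score (6) is a modified jump function plus a wide and shallow term that takes it above its limiting value. This term responds to differences of order $\sigma$. Outliers that try to exploit it must gather in a window of that length, and then some of them are forced close to each other. Lemma 1 in the Appendix quantifies this effect.

Our lower bounds use outliers arranged in a periodic pattern. Let $p>-1$ be a smooth function with period $1$ and mean zero. Let $\ell$ be a random variable with values in a compact subset of $(0,\infty)$. The correlation function of the pattern is

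$$\Gamma(t)=E\int_0^1p(u)\,p(u+t/\ell)\,du.\tag{7}$$

**Theorem 2.** *Assume that $\sup_{t\ge1}\Gamma(t)<2\sqrt2$, and fix $r$ with*

$$0<r<\sqrt2-\frac12\int_0^1\Gamma(t)\,dt.\tag{8}$$

*Put $\sigma=rR_{\mathcal A}(\epsilon)$. If $\epsilon$ is close enough to $1/2$, there are a distribution $F_2\in V_\epsilon(\Phi_\sigma)$ and a random distribution $F_1\in V_\epsilon(\Phi)$ such that $E\,D_{F_1}=D_{F_2}$. If $p$ is odd and $\ell$ is constant, $F_1$ can be taken nonrandom.*

The term $\sqrt2$ in (8) reflects the larger standard deviation of a difference. The second term measures how well the outliers avoid each other at short distances. The formal choice $\Gamma=-1$ gives the monotone rate $\sqrt2+1/2$. A mixture of lattices and a square wave lead, respectively, to the two parts of our main result.

**Theorem 3.** *(a) The minimax explosion rate of $\mathcal G$ is*

$$\lim_{\epsilon\to1/2}\frac{R_{\mathcal G}(\epsilon)}{R_{\mathcal A}(\epsilon)}=r_*=1.6285\ldots$$

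*(b) Let $0<r<3/2$ and $\sigma=rR_{\mathcal A}(\epsilon)$. For $\epsilon$ close enough to $1/2$, some $F_1\in V_\epsilon(\Phi)$ and $F_2\in V_\epsilon(\Phi_\sigma)$ satisfy $D_{F_1}=D_{F_2}$. Consequently,*

$$\frac32\le\liminf_{\epsilon\to1/2}\frac{R_{\mathcal D}(\epsilon)}{R_{\mathcal A}(\epsilon)}\le\limsup_{\epsilon\to1/2}\frac{R_{\mathcal D}(\epsilon)}{R_{\mathcal A}(\epsilon)}\le r_*.$$

| Class | Minimax explosion rate |
|---|---|
| All dispersion functionals | $1$ |
| Functionals of the law of the differences | between $1.5$ and $1.6285\ldots$ |
| GS-functionals with bounded score | $1.6285\ldots$ |
| GS-functionals with monotone score | $1.9142\ldots$ |

Table 1: Minimax explosion rates at the Gaussian model.

REMARK 1: The equality in Theorem 3(b) is exact, so the bound needs no continuity or monotonicity assumption. Like other maxbias results, it concerns asymptotic values. It applies to every equivariant estimator whose limit depends only on $D_F$.

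## 3 Global robustness of regression GS-estimators

Consider the model $y=\alpha_0+\boldsymbol\theta_0'\mathbf x+\sigma_0u$ with independent normal errors and regressors. By equivariance, take $\boldsymbol\theta_0=\mathbf 0$, $\sigma_0=1$ and $\mathbf x\sim N(\mathbf 0,I)$. The bias of a slope $\boldsymbol\theta$ is then $\|\boldsymbol\theta\|$. For a joint distribution $H$ of $(y,\mathbf x)$, let $F_{H,\boldsymbol\theta}$ be the law of $y-\boldsymbol\theta'\mathbf x$. A regression GS-functional minimizes $S(F_{H,\boldsymbol\theta})$.

For a monotone score the regression maxbias is $[R_S(\epsilon)^2-1]^{1/2}$ (Croux *et al.*, 1994; Berrendero, 2002, equation (15)). The minimax bias of monotone regression GS-estimators is therefore $B_{\mathcal M}(\epsilon)=[R_{\mathcal M}(\epsilon)^2-1]^{1/2}$.

**Theorem 4.** *Fix $r>r_*$, let $S$ be given by (1) and (6), and let $\epsilon$ be close enough to $1/2$. If $H$ is an $\epsilon$-contamination of the Gaussian regression model and $S(F_{H,\boldsymbol\theta})\le S(F_{H,\mathbf 0})$, then $\|\boldsymbol\theta\|\le rR_{\mathcal A}(\epsilon)$. This holds in particular for every minimizer. Hence there are regression GS-estimators, tuned to $\epsilon$, whose maxbias $B(\epsilon)$ satisfies*

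$$\limsup_{\epsilon\to1/2}\frac{B(\epsilon)}{B_{\mathcal M}(\epsilon)}\le\frac{3-\lambda}2=0.8507\ldots$$

REMARK 2: Theorem 4 is an upper bound only. A regression estimator compares many residual distributions, and the lower bounds of Section 2 do not automatically extend to it.

## 4 Conclusions

In the Gaussian dispersion model, more than half of the $91\%$ excess associated with pairwise differences is a loss of information that no functional of their law can recover. Another part is caused by requiring a monotone score. Dropping that requirement lowers the minimax explosion rate of GS-estimators to exactly $r_*$, and it also improves on the best quantile of differences in regression.

We have not determined the rate of the full class $\mathcal D$ within $[3/2,r_*]$. The scores (6) are designed for heavy contamination, and we make no claim about their efficiency.

## Appendix. Proofs.

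Below, $Z$ is standard normal, $\delta_x$ is a unit point mass, and $\tilde f(x)=f(-x)$. Constants $C$ and $K$ do not depend on $\sigma$. We use van der Corput's lemma (Stein, 1993, Chapter VIII): if $\Psi$ is real and smooth, $j\ge2$, and $|\Psi^{(j)}|\ge L$ on a bounded interval $I$, then

$$\left|\int_Ie^{i\Psi}f\right|\le C_jL^{-1/j}\left(\sup_I|f|+\int_I|f'|\right).\tag{9}$$

Members of $V_\epsilon(\Phi_\tau)$ have the form $(1-\epsilon)(\Phi_\tau+H)$, where $H\ge0$ has mass $1-d$ and $1-\epsilon=1/(2-d)$.

**Proof of Proposition 1:** Choose $\sigma>1$ with $\int\min(\varphi,\varphi_\sigma)=d$. The density $(1-\epsilon)\max(\varphi,\varphi_\sigma)$ belongs to both $V_\epsilon(\Phi)$ and $V_\epsilon(\Phi_\sigma)$. Hence $R_S\ge\sigma$ for every $S$.

The two normal densities cross at a point $t\sim\sqrt{2\log\sigma}$, and

$$(1-\epsilon)\mathrm P(|Z|\le t)=\epsilon+(1-\epsilon)\mathrm P(\sigma|Z|\le t).$$

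On $V_\epsilon(\Phi)$, the half-length of the shortest interval carrying at least this mass lies in $[t/\sigma,t]$. Thus $R_{\mathcal A}=\sigma$. Since $d=\mathrm P(|Z|>t)+\mathrm P(\sigma|Z|\le t)\sim2\varphi(0)t/\sigma$, the first part of (4) follows. We will use it in the form

$$\sigma=rR_{\mathcal A}(\epsilon)\quad\Longrightarrow\quad d\sim4c_0r\sqrt{\log\sigma}/\sigma.\tag{10}$$

Now let $S\in\mathcal M$ have finite ratio $R$, and put $k(x)=1-\chi(x/B_S^+)$. The formulas for $B_S^\pm$ in Theorem 1 of Berrendero (2002) can be written as

$$(1-\epsilon)^2Ek(\sqrt2Z)=1-b=\epsilon^2+2\epsilon(1-\epsilon)Ek(RZ)+(1-\epsilon)^2Ek(\sqrt2RZ).$$

Almost everywhere, $k$ is a mixture of indicators of intervals $[-t,t]$. Therefore some $t$ satisfies

$$2d-d^2\ge\mathrm P(\sqrt2|Z|>t)+2(1-d)\mathrm P(R|Z|\le t)+\mathrm P(\sqrt2R|Z|\le t).\tag{11}$$

This forces $t\ge(2-o(1))\sqrt{\log(1/d)}$ and $t/R\to0$. Since $2\varphi(0)+c_0=Mc_0$, we obtain

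$$R\ge(1-o(1))Mc_0t/d\ge(M/2-o(1))R_{\mathcal A}.$$

Conversely, take a jump score, $t=2\sqrt{\log(1/d)}$ and $1-b=(1-\epsilon)^2\mathrm P(\sqrt2|Z|\le t)$. Then (11) is an equality and its first probability is $o(d)$, so the bound is attained asymptotically. ∎

The next lemma is related to the inequalities of Alon and Yuster (1995) for small differences of independent variables. Its first step is the mass-shifting argument of Motzkin and Straus (1965). Write $\langle f;H\rangle=\iint f(x-y)\,dH(x)\,dH(y)$.

**Lemma 1.** *Let $H$ be a finite positive measure, and let $f$ be a bounded, square integrable $C^1$ function with bounded derivative. For $T>0$,*

$$\langle k_0(\cdot/T);H\rangle\ge\lambda T\left(2\int f\,dH-\int f^2-4T\|f'\|_\infty H(\mathbb R)\right).$$

**Proof:** By rescaling, take $T=1$. It suffices to treat finitely supported $H$. The general case follows by applying the result to suitably weighted empirical measures, taking expectations and letting the sample size grow.

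Suppose that two atoms are at distance at most $1$. Then $\langle k_0;H\rangle-2\lambda\int f\,dH$ is an affine function of the mass transferred between them. We can therefore remove one of them without increasing this quantity or changing the total mass. Repeating this, we may assume that all gaps exceed $1$. Add atoms of mass zero at both ends and inside long gaps, so that every gap has length $l_i\in(1,2]$.

Let $m_i$ be the successive masses and put $s_i=(m_i+m_{i+1})/2$. Since $\lambda<2$, only neighbors interact, and

$$\langle k_0;H\rangle=\sum_i\left[\frac{m_i^2+m_{i+1}^2}2+2k_0(l_i)m_im_{i+1}\right]\ge\lambda\sum_i\frac{s_i^2}{l_i}.$$

Indeed, for $l_i>\lambda$ the bracket is at least $s_i^2$. For $l_i\le\lambda$ it equals $\lambda s_i^2/l_i+(m_i-m_{i+1})^2[1/2-\lambda/(4l_i)]$.

Let $f_i$ be the average of $f$ over the $i$th gap. Then $s_i^2/l_i\ge2s_if_i-l_if_i^2$ and $\sum l_if_i^2\le\int f^2$. Also $\sum s_if_i\ge\int f\,dH-2\|f'\|_\infty H(\mathbb R)$. These inequalities give the result. ∎

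**Proof of Theorem 1:** Put $q_\sigma(x)=q(x/\sigma)/\sigma$ and $k=1-\chi=k_0(\cdot/T)-\lambda Tq_\sigma$. By (10), $d\sim2c_0rT/\sigma$. We claim that, uniformly over positive measures $H$ of mass $1-d$,

$$\langle k;\Phi_\tau+H\rangle\ge1-\lambda\varphi(0)T/\sigma-o(d)\qquad\text{for }\tau\le1,\tag{12}$$

$$\langle k;\Phi_\tau+H\rangle\le1-\lambda\varphi(0)T/\sigma-2(1-r_*/r)d+o(d)\qquad\text{for }\tau\ge\sigma.\tag{13}$$

For $F\in V_\epsilon(\Phi)$, the law of $X/s$ has the form $(1-\epsilon)(\Phi_{1/s}+H)$. Hence (12) gives $E\chi[(X-Y)/s]<b$ for all $s\ge1$, and (13) gives the opposite strict inequality for all $s\le1/\sigma$. This implies the theorem.

To prove (12), apply Lemma 1 with $f=q_\sigma*(\delta_0+H)$. Both $f$ and $q_\sigma$ have Lipschitz constants $O(\sigma^{-2})$, and $\mathrm P(\sqrt2|Z|>T)=o(d)$. Discarding the nonnegative cross term of $k_0$ gives

$$\langle k;\Phi_\tau+H\rangle\ge1+\lambda T\left(2\int f\,dH-\int f^2-\langle q_\sigma;\delta_0+H\rangle\right)-o(d).$$

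By Parseval's identity, the expression in parentheses is $(2\pi)^{-1}$ times the integral of

$$\hat q_\sigma(1-\hat q_\sigma)|1+\hat H|^2-2\hat q_\sigma\operatorname{Re}(1+\hat H)\ \ge\ -\frac{\hat q_\sigma}{1-\hat q_\sigma}=-\hat\varphi_\sigma.$$

It is therefore at least $-\varphi(0)/\sigma$, which proves (12).

For (13), let $I_0=\int k_0=3-\lambda+\lambda/M$ and

$$\mathcal L(H)=I_0\left(2\int\varphi_\tau\,dH+\int\varphi_\tau^2\right)-\lambda\langle q_\sigma;\Phi_\tau+H\rangle.$$

For $\tau\ge\sigma$, the functions $\varphi_\tau$, $\varphi_{\sqrt2\tau}$ and $q_\sigma$ are $O(1/\sigma)$ and have Lipschitz constants $O(\sigma^{-2})$. Hence

$$\langle k;\Phi_\tau+H\rangle=\langle k_0(\cdot/T);H\rangle+T\mathcal L(H)+o(d).$$

Let $\vartheta=(H\times H)\{|x-y|>\lambda T\}$. The first term on the right is at most $(1-d)^2-\vartheta$. Some $x_0$ satisfies $H\{y:|y-x_0|>\lambda T\}\le\vartheta/(1-d)$, and therefore

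$$\mathcal L(H)\le\mathcal L(\delta_{x_0})+C(\vartheta+d)/\sigma+CT/\sigma^2.$$

As $CT/\sigma<1$ eventually, we get $\langle k;\Phi_\tau+H\rangle\le1-2d+T\mathcal L(\delta_{x_0})+o(d)$. Finally, $I_0-\lambda\hat q_\sigma>0$ and $|e^{i\omega x_0}+\hat\varphi_\tau|\le1+\hat\varphi_\sigma$, so

$$\mathcal L(\delta_{x_0})=\frac1{2\pi}\int\left[(I_0-\lambda\hat q_\sigma)|e^{i\omega x_0}+\hat\varphi_\tau|^2-I_0\right]d\omega\le\frac{I_0Mc_0-\lambda c_0-\lambda\varphi(0)}\sigma.$$

Since $I_0M-\lambda=4r_*$ and $4c_0r_*T/\sigma\sim2dr_*/r$, (13) follows. ∎

We prepare the proof of Theorem 2 with two lemmas. The first represents a function on $[-1,1]$ by means of perturbations supported in an interval about half as long.

**Lemma 2.** *Let $Q$ be even and $C^1$ on $[-1,1]$, zero elsewhere, with $Q(1)>0$. Let $m$ be a smooth even probability density supported in $[-\gamma/4,\gamma/4]$. There are smooth real functions $v_0$ (odd) and $z_0$ (even), supported in $|t|\le(1+\gamma)/2$, such that $2z_0-v_0*\tilde v_0=Q*m*m$.*

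**Proof:** We first use one-sided convolution on $[0,1/2]$. There we can write $Q(1-t)=Q(1)\,[1*(\delta_0+f)](t)$ with $f$ bounded. The function $j(t)=(\pi t)^{-1/2}$ satisfies $j*j=1$. Since $|f^{*n}|\le C^n/(n-1)!$, the formula

$$g=Q(1)^{1/2}\,j*\Big(\delta_0+\sum_{n\ge1}\tbinom{1/2}{n}f^{*n}\Big)$$

defines an integrable function with $(g*g)(t)=Q(1-t)$ on $(0,1/2)$.

Let $v_1$ be odd, equal to $g(1/2-x)$ on $(0,1/2)$ and zero for $x>1/2$. For $1/2<x<1$,

$$(v_1*\tilde v_1)(x)=-(g*g)(1-x)=-Q(x).$$

Thus $z_1=(Q+v_1*\tilde v_1)/2$ is even, integrable and supported in $[-1/2,1/2]$. Take $v_0=v_1*m$ and $z_0=z_1*m*m$. ∎

We now consider families of functions indexed by $\sigma\to\infty$. Call $f$ *moderate* if $\|f\|_\infty=O(1/\sigma)$ and $\sup_{|x|\ge K\sigma}x^2|f(x)|\to0$ for some $K$. Call it *negligible* if, in addition, $\|f\|_\infty=o(1/\sigma)$. The $L^1$ norms are then $O(1)$ and $o(1)$, respectively.

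Splitting a convolution integral according to which argument exceeds $|x|/2$ in absolute value gives the following rules.

- The convolution of two moderate functions is moderate. It is negligible if one factor has $L^1$ norm $o(1)$.
- Convolution with $\varphi$ preserves both classes.
- If $f$ is moderate and $\|f'\|_\infty=o(1/\sigma)$, then $\varphi*f-f$ is negligible.

Define

$$\nu(x)=\varphi_\sigma(x)+\frac1{\sigma^2+x^2}.$$

It has mass $1+\pi/\sigma$, and every negligible $f$ satisfies $\sup|f|/\nu\to0$.

The second lemma removes an odd perturbation while keeping the Fourier modulus exactly fixed. It uses two classical devices. One is a phase with varying derivative, which spreads a signal thinly. The other is the encoding of an amplitude in a phase through the Bessel function $J_0$, as in the optical filters of Kirk and Jones (1971).

**Lemma 3.** *Let $v_0$ (odd) and $z_0$ (even) be real, smooth and compactly supported. Let $T\asymp\sqrt{\log\sigma}$, and put*

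$$v(x)=(\sigma T)^{-1/2}v_0(x/T),\qquad z(x)=\sigma^{-1}z_0(x/T),\qquad w=\tfrac12v*\tilde v-z.$$

*For large $\sigma$ there are a real odd function $u$, supported in $[-3,3]$ with $\|u\|_\infty\to0$, and a real negligible function $n$, such that*

$$\mu_2=\nu+\varphi-z+v+u\qquad\text{and}\qquad\mu=\nu+\varphi+w+n$$

*have equal integrals and satisfy $|\hat\mu|=|\hat\mu_2|$.*

**Proof:** *Step 1: splitting the modulus.* The transform of $(1-|x|)_+^2$ is $4(\omega-\sin\omega)/\omega^3$. Hence a multiple $u$ of the derivative of its threefold convolution has transform $iU$, where

$$U(\omega)=\sigma^{-1/2}T^{-4}\,\omega\left(\frac{\omega-\sin\omega}{\omega^3}\right)^3,\qquad|U(\omega)|\asymp\frac{\sigma^{-1/2}T^{-4}|\omega|}{(1+|\omega|)^6}.\tag{14}$$

The estimate holds in a fixed strip around the real axis. Write $\hat v=iV$. In the strip $\Omega_1=\{|\operatorname{Im}\omega|\le1/T\}$ we have, for every $j$,

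$$|V|\le C_j(T/\sigma)^{1/2}(1+T|\omega|)^{-j},\qquad|\hat z|\le C_j(T/\sigma)(1+T|\omega|)^{-j}.\tag{15}$$

Put $G=\hat\varphi-\hat z+i(V+U)$, so that $\hat\mu_2=\hat\nu+G$. Then

$$G(\omega)G(-\omega)=\hat\varphi^2+U^2+\Delta,\qquad\Delta=V^2+2UV-2\hat\varphi\hat z+\hat z^2,$$

and $\Delta$ satisfies the same bounds as $\hat z$. Let $\Pi(x)=[1-(1-x)^6]/x$, a polynomial with $\Pi(1)=1$, and define

$$a_1=\hat\varphi\,\big[1+\Pi(\hat\varphi^2)\Delta\big]^{1/2},\qquad a_2=U\big[1+(1-\hat\varphi^2)^6\Delta/U^2\big]^{1/2}.$$

Both brackets are analytic and tend to $1$ uniformly in $\Omega_1$. For the second, (14) and (15) give

$$|(1-\hat\varphi^2)^6\Delta/U^2|\le CT^9|\omega|^{10}(1+T|\omega|)^{-10}\le C/T.$$

Thus $a_1$ is even, $a_2$ is odd, both are real on $\mathbb R$, and $a_1^2+a_2^2=G(\omega)G(-\omega)$.

On $\mathbb R$ we have $a_1-\hat\varphi=\frac12\Delta+O(\omega^2|\Delta|+\Delta^2)$ and $\Delta=2\hat w+2UV+O(\omega^2|\hat z|+\hat z^2)$. Integrating the bounds (14) and (15) yields

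$$\|a_1-\hat\varphi-\hat w\|_1=o(1/\sigma).\tag{16}$$

*Step 2: polar coordinates.* Put $h=T^4/\sigma$, $\Omega_2=\{|\operatorname{Im}\omega|\le h\}$, and $W(t)=\hat\varphi(t)+|U(t)|$ for real $t$. Let $\omega\in\Omega_2$ have real part $t$. The following quantities are uniformly $o(W(t))$.

- $V(\omega)$ and $\hat z(\omega)$. This is clear for $|t|\le1$. For $|t|\ge1$ it follows from (14) and from (15) with $j=5$.
- $U(\omega)-U(t)$, because $|U'|\le CW(t)$ on the segment from $t$ to $\omega$.
- $\hat\varphi(\omega)-\hat\varphi(t)$. It is at most $Ch(1+|t|)\hat\varphi(t)$ in modulus, which is $o(\hat\varphi(t))$ for $|t|\le T^2$ and $o(|U(t)|)$ for $|t|\ge T^2$.

Consequently, uniformly in $\Omega_2$,

$$a_1\pm ia_2=(1+o(1))[\hat\varphi(t)\pm iU(t)],\qquad G=(1+o(1))[\hat\varphi(t)+iU(t)].\tag{17}$$

The expressions in square brackets have positive real part. Using principal logarithms, we can therefore write $a_1\pm ia_2=\varrho e^{\pm i\alpha}$, with $\varrho$ even and $\alpha$ odd, both analytic in $\Omega_2$ and real on $\mathbb R$. Moreover $|\varrho|\asymp W(t)$, and $\alpha$ lies within $o(1)$ of $[-\pi/2,\pi/2]$. On $\mathbb R$, $\varrho=|G|$.

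*Step 3: changing the phase.* As a function of $x^2$, $J_0(x)$ decreases from $1$ to its first zero with nonvanishing derivative. Hence there is an odd function $\beta$, real on $[-\pi/2,\pi/2]$ and analytic in a complex neighborhood of that interval, with $J_0(\beta(\alpha))=\cos\alpha$. Define

$$\psi(\omega)=h^{-1}\sqrt{1+\omega^2},\qquad G_1=\varrho\exp\{i\beta(\alpha)\sin\psi\}.$$

On $\mathbb R$ we have $|G_1|=|G|$ and $G_1(-\omega)=\overline{G_1(\omega)}$. Since $\operatorname{Im}\psi$ is bounded in $\Omega_2$, we also have $|G_1|\le CW(t)$ there. Shifting the contour shows that $G_1$ is the transform of a real function $g_1$ with $|g_1(x)|\le Ce^{-h|x|}$. As $h\sigma\asymp(\log\sigma)^2$, it follows that $\sup_{|x|\ge\sigma}x^2|g_1(x)|\to0$.

The expansion $e^{i\beta\sin\psi}=\sum_kJ_k(\beta)e^{ik\psi}$ gives, on $\mathbb R$,

$$G_1=a_1+\sum_{k\ne0}a_2E_k(\alpha)e^{ik\psi},\qquad E_k(\alpha)=\frac{J_k(\beta(\alpha))}{\sin\alpha}.$$

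The bound $|J_k(x)|\le|x/2|^{|k|}e^{|\operatorname{Im}x|}/|k|!$ and Cauchy's estimate show that the suprema of $|E_k|$ and $|E_k'|$ on $[-\pi/2,\pi/2]$ are summable in $k$. Cauchy's estimate in $\Omega_1$ gives

$$|a_2'|\le C\sigma^{-1/2}T^{-3}(1+|\omega|)^{-5},\qquad|a_1'|\le C(T+|\omega|)\hat\varphi.$$

By (17), $|\alpha'|\le CT(1+|\omega|)$. Therefore $a_2E_k(\alpha)$ and its derivative are bounded by $e_k\sigma^{-1/2}T^{-3}(1+|\omega|)^{-4}$, where $\sum e_k<\infty$.

Apply (9) on each interval $[l,l+1]$, $l\in\mathbb Z$, to the phase $k\psi(\omega)-x\omega$. Its second derivative is $kh^{-1}(1+\omega^2)^{-3/2}$. Uniformly in $x$, the inverse transform of $G_1-a_1$ is then at most

$$Ch^{1/2}\sigma^{-1/2}T^{-3}\sum_ke_k\sum_l(1+|l|)^{-5/2}=O\big(1/(\sigma T)\big).$$

Together with (16) and the tail bound, this shows that $g_1-\varphi-w$ is negligible.

*Step 4: including $\nu$.* The function $\Theta=G_1/G$ is bounded and analytic in $\Omega_2$, has modulus one on $\mathbb R$, and satisfies $\Theta(0)=1$. Define the real function $\mu$ by

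$$\hat\mu=\Theta\hat\mu_2=\hat\nu+G_1+(\Theta-1)\hat\nu.$$

It remains to show that the last term has a negligible inverse transform.

For $\omega\in\Omega_2$ with $|\omega|\le1$ we have $|\alpha|\le C|U|$, $\varrho/G=1+o(1)$, and

$$(\varrho/G)^2=G(-\omega)/G(\omega)=1+O(|U|+|V|).$$

Since $v_0$ is odd, $|V|\le C\sigma^{-1/2}T^{3/2}|\omega|$. Hence $|\Theta-1|\le\sigma^{-1/3}|\omega|$ in this region. Cauchy's estimate on discs of radius $1/\sigma$ gives

$$|(\Theta-1)^{(j)}(\omega)|\le C\sigma^{j-1/3}(|\omega|+1/\sigma),\qquad j=0,1,2,$$

for real $|\omega|\le1/2$. For the remaining real $\omega$ it gives the bound $C\sigma^j$. Also $|\hat\nu^{(j)}(\omega)|\le C\sigma^je^{-\sigma|\omega|}$ for $\omega\ne0$.

The product $(\Theta-1)\hat\nu$ is $C^1$ at zero, because its first factor vanishes there. Its $L^1$ norm is $O(\sigma^{-7/3})$, and that of its second derivative is $O(\sigma^{-1/3})$. Its inverse transform is therefore negligible. ∎

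**Proof of Theorem 2:** *Step 1: the pattern.* Let $A$ be smooth and even, with compact support in $\mathbb R\setminus\{0\}$ and $0\le A\le\varphi$. Let $\Lambda(s)=s+\gamma_0s^3$ with $\gamma_0>0$, and put

$$N_0(t)=\int A(s)^2\,\Gamma(t\Lambda'(s))\,ds.$$

This function is smooth, even and uniformly continuous. Since $\Lambda'\ge1$, we have $\sup_{|t|\ge1}N_0(t)<2\sqrt2c_0=2\varphi(0)$.

Choose $\gamma_1>0$ so small that $2\varphi(0)-\gamma_1-N_0>0$ on $|t|\ge1$. Let $Q=2\varphi(0)-\gamma_1-N_0$ on $[-1,1]$ and $Q=0$ elsewhere. By (8), if $A$ is close to $\varphi$ in $L^2$ and $\gamma_0,\gamma_1$ are small, then $\int Q>4c_0r$. Fix these choices.

Note that $Q+N_0\le2\varphi(0)-\gamma_1$ everywhere. Apply Lemma 2 with $\gamma$ so small that $Q_1=Q*m*m$ satisfies

$$Q_1+N_0\le2\varphi(0)-\gamma_1/2,\qquad\int Q_1>4c_0r(1+\gamma).\tag{18}$$

Set $T=2\sqrt{\log\sigma}/(1+\gamma)$.

Let $p_2$ be periodic with mean zero and $p_2''=p$. If $p$ is odd and $\ell$ is constant, put $\xi=0$. Otherwise let $\xi$ be uniform on $[0,1]$ and independent of $\ell$. Define

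$$\theta(s)=\frac{\sigma\Lambda(s)}{\ell T}+\xi,\qquad\zeta(x)=\frac{\ell^2T^2}{\sigma}\,\frac{A(x/\sigma)}{\Lambda'(x/\sigma)^2}\,p_2(\theta(x/\sigma)),\qquad\eta=\zeta''.$$

In both cases $\hat\eta(0)=0$ and $\operatorname{Re}E\hat\eta=0$. All estimates below are uniform in $(\ell,\xi)$. We have $\|\zeta\|_1=O(T^2)$, $\|\eta'\|_\infty=O(1/(\sigma T))$, and

$$\eta(x)=\sigma^{-1}A(x/\sigma)\,p(\theta(x/\sigma))+O(T/\sigma^2),\tag{19}$$

with all terms supported in $|x|\le K\sigma$. Expanding $p$ in its Fourier series and using (9) with $j=3$ gives $\|\hat\eta\|_\infty=O((T/\sigma)^{1/3})$.

Put $N=E(\eta*\tilde\eta)$, so that $0\le\hat N=E|\hat\eta|^2\le\sigma^{-1/2}$ for large $\sigma$. We claim that

$$\sup_x|\sigma N(x)-N_0(x/T)|\to0,\qquad\lim_{|t|\to\infty}N_0(t)=0.\tag{20}$$

By (19), up to a uniform error $o(1)$,

$$\sigma(\eta*\tilde\eta)(x)=\int A(s)A(s-x/\sigma)\,p(\theta(s))\,p(\theta(s-x/\sigma))\,ds.$$

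Expand both factors $p$, with Fourier coefficients $\pi_k$. By (9) with $j=3$, the terms whose indices do not sum to zero contribute $O((T/\sigma)^{1/3})$. The other terms add up to

$$\sum_{k\ne0}|\pi_k|^2\int A(s)A(s-x/\sigma)\,e^{2\pi ik[\theta(s)-\theta(s-x/\sigma)]}\,ds.$$

Put $t=x/T$. The expression in square brackets has second derivative $6\gamma_0t/\ell$ in $s$, so the sum is $O(|t|^{-1/2})$ uniformly in $\sigma$. For bounded $t$, the same expression converges uniformly to $t\Lambda'(s)/\ell$. Taking expectations proves (20).

*Step 2: the distribution $F_2$.* Apply Lemma 3 to $v_0$ and $z_0$. Then $w(x)=-Q_1(x/T)/(2\sigma)$. The functions $v$ and $z$ are $o(\sigma^{-1/2})$. They are supported in $|x|\le\sqrt{\log\sigma}$, where $\varphi\ge\varphi(0)\sigma^{-1/2}$. Hence $\varphi-z+v+u\ge0$ and $\mu_2\ge\varphi_\sigma$ for large $\sigma$.

The mass of $\mu_2$ is $2-d'$, where

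$$d'=\frac T{2\sigma}\int Q_1-\frac\pi\sigma.$$

By (10) and (18), $d'\ge d$ eventually. Thus $F_2=\mu_2/(2-d')$ belongs to $V_\epsilon(\Phi_\sigma)$.

*Step 3: the distribution $F_1$.* For some $K$, the function $N^{*j}$ is supported in $|x|\le jK\sigma$, and

$$\|N^{*j}\|_\infty\le\|\hat N\|_\infty^{j-1}N(0)\le C\sigma^{-1-(j-1)/2}.$$

It follows that a series in the $N^{*j}$, $j\ge1$, with bounded coefficients converges in $L^1$ and is moderate. It is negligible if it starts at $j=2$. Define

$$J=\sum_{j\ge1}(-1)^j\tbinom{1/2}{j}N^{*j},\qquad\mu_1=\mu*(\delta_0+J+\eta).$$

Then $\hat\mu_1=\hat\mu\,[(1-\hat N)^{1/2}+\hat\eta]$. Hence $\mu_1$ has integral $2-d'$, and

$$E|\hat\mu_1|^2=|\hat\mu|^2\,(1-\hat N+E|\hat\eta|^2)=|\hat\mu_2|^2.$$

The theorem follows with $F_1=\mu_1/(2-d')$ once we show that $\mu_1\ge\varphi$.

We convolve each part of $\mu=\nu+\varphi+w+n$ with $J+\eta$. First,

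$$|\nu*\eta|=|\nu''*\zeta|\le CT^2\sigma^{-1}(\sigma^2+x^2)^{-1},$$

so $\nu*\eta$ is negligible. The same is then true of $\nu*N$. It is also true of $\nu*J$, because $J+N/2$ is the convolution of $N$ with a moderate function. Next, $(w+n)*(J+\eta)$ is negligible, because $\|w+n\|_1=o(1)$. Finally, $\varphi*(J+\eta)$ differs from $\eta-N/2$ by a negligible function, since $\eta'$ and $N'$ are $o(1/\sigma)$.

Choose $\gamma_2>0$ such that $A=0$ on $[-\gamma_2,\gamma_2]$ and $\varphi(\gamma_2)>\varphi(0)-\gamma_1/4$. By (19) and (20), up to a negligible function,

$$\mu_1(x)-\varphi(x)=\nu(x)+\frac{A(x/\sigma)\,p(\theta(x/\sigma))}\sigma-\frac{(Q_1+N_0)(x/T)}{2\sigma}\,I\{|x|\le\gamma_2\sigma\}.$$

The last two terms are never both nonzero. By (18) and $\min p>-1$, their combined contribution is at least $-(1-c)\varphi_\sigma(x)$ for a fixed $c\in(0,1)$. Therefore $\mu_1-\varphi\ge(c-o(1))\nu\ge0$. ∎

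**Proof of Theorem 3:** (a) Theorem 1 gives the upper bound.

For the lower bound, let $0<\gamma'<1$ and let $\gamma>0$ be small. Take a smooth function $g\ge0$ with period $1$ and mean $1$, supported within $\gamma/2$ of the integers. Put $p=(1-\gamma')^{1/2}(g-1)$. The function $\kappa(t)=\int_0^1g(u)g(u+t)\,du$ is even and consists of bumps of mass one, each supported within $\gamma$ of an integer.

Let $\ell$ have density $M/x$ on $[\ell_0,\lambda\ell_0]$, where $\ell_0=1/(1-\gamma)$. Then, for $t>0$,

$$\Gamma(t)=(1-\gamma')\,[E\kappa(t/\ell)-1],\qquad E\kappa(t/\ell)=M\int_{t/(\lambda\ell_0)}^{t/\ell_0}\frac{\kappa(u)}u\,du.$$

For $t\ge1$ the range of integration misses the bump at $0$. If it meets the bump at $1$, it meets no other, because $\lambda<1.3$. The integral is then at most $1/(1-\gamma)$. Otherwise the bumps it meets, if any, have indices $k_1,\ldots,k_2$ with $k_1\ge2$ and $k_2-\gamma\le\lambda(k_1+\gamma)$. The integral is then at most

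$$\sum_{k=k_1}^{k_2}\frac1{k-\gamma}\le\frac1{2-\gamma}+\log\frac{\lambda(2+\gamma)}{2-\gamma}<1.$$

Thus $\sup_{t\ge1}\Gamma(t)<M-1=2\sqrt2$ when $\gamma$ is small relative to $\gamma'$.

For $0\le t\le1$ only the bump at $0$ contributes, and $\int_0^1\kappa(t/\ell)\,dt=\ell/2$. Also $E\ell=M\ell_0(\lambda-1)$. As $\gamma\to0$ and then $\gamma'\to0$, the right side of (8) tends to

$$\sqrt2+\frac12-\frac{M(\lambda-1)}4=r_*.$$

Theorem 2 therefore applies to every $r\in(0,r_*)$.

Suppose that a member of $\mathcal G$ had $B^+/B^-<\sigma=rR_{\mathcal A}(\epsilon)$, and choose $s$ with $B^+<s<\sigma B^-$. Then $\int\chi(x/s)\,dD_F(x)$ is smaller than $b$ throughout $V_\epsilon(\Phi)$ and at least $b$ throughout $V_\epsilon(\Phi_\sigma)$. This contradicts $E\,D_{F_1}=D_{F_2}$, and (a) follows.

(b) The square wave $\operatorname{sign}(\sin2\pi u)$ has periodic autocorrelation equal to $1-4|t|$ on $[-1/2,1/2]$. With $\ell=\sqrt2$ it gives

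$$\int_0^1\Gamma(t)\,dt=\sqrt2\int_{1/2}^{1/\sqrt2}(4u-3)\,du=2\sqrt2-3,$$

so the right side of (8) equals $3/2$. Approximate the square wave in $L^2$ by smooth odd periodic functions with $|p|<1$. These satisfy $\Gamma\le1<2\sqrt2$, so Theorem 2 gives nonrandom homometric $F_1$ and $F_2$ for every $r\in(0,3/2)$. For any $S\in\mathcal D$,

$$B_S^+(\epsilon)\ge S(F_1)=S(F_2)\ge\sigma B_S^-(\epsilon).$$

This proves the lower bound. The upper bound follows from $R_{\mathcal D}\le R_{\mathcal G}$. ∎

**Proof of Theorem 4:** Up to a translation, $F_{H,\boldsymbol\theta}$ belongs to $V_\epsilon(\Phi_\tau)$ with $\tau=(1+\|\boldsymbol\theta\|^2)^{1/2}$. By Theorem 1 and equivariance,

$$\tau/\sigma\le S(F_{H,\boldsymbol\theta})\le S(F_{H,\mathbf 0})\le1.$$

Hence $\|\boldsymbol\theta\|\le\sigma=rR_{\mathcal A}(\epsilon)$. Let $r$ decrease to $r_*$ sufficiently slowly as $\epsilon\to1/2$. Proposition 1 gives $B_{\mathcal M}\sim(M/2)R_{\mathcal A}$, and $2r_*/M=(3-\lambda)/2$. ∎
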